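# On the Importance of Nearby Targets: Exponential vs. Polylogarithmic Memorization Plateaus in State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated State Space Model (SSM) that can either memorize labels or retrieve them from context tends to memorize first. In a one-layer model, Tong et al. (2026) show that this plateau is exponentially long in $R$, the ratio of the target's distance to the time scale of the initial gate. Yet their multi-token experiment suggests only linear growth. The theory fixes the distance, while the experiment randomizes it. We ask how the plateau depends on the distribution of this distance, and how short any distribution can make it.

For the full gradient flow of the same model, we prove that under any regular distribution, each distance scale costs time inversely proportional to its probability. This yields the linear law for the distribution used in the experiment. The best fixed distribution is harmonic. It escapes in time $(1+o(1))\log^2R/H$, where $H$ is the loss left after memorization, and the constant is optimal. If only $k$ additional distances are allowed, the optimal time is $\exp\Theta(R^{1/(3k+1)})$. With Gaussian keys, harmonic training also generalizes to every context length.

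## 1 Introduction

Linear-time architectures such as Mamba decay their state through a learned gate. The decay suppresses distractors, but it also weakens the gradient from distant tokens. Tong et al. (2026) study this tension on a retrieval task that memorization partly solves. Let the target lie $D$ tokens before the query, and let the gate start at decay rate $e^{\lambda_0}$. Their reduced dynamics leave the memorization plateau after time $\Theta(e^R/R)$, where $R=De^{\lambda_0}$. They conclude that distant retrieval needs a weak initial gate, which can harm length generalization.

Their multi-token experiment behaves differently. When $\lambda_0$ is shifted by an offset, the measured escape time looks linear in $e^{\text{offset}}$. They explain this by taking the decay factor to be proportional to $e^{-\text{offset}}$. In their model, however, that factor is $e^{-R}$, so the formula predicts a time *exponential* in $e^{\text{offset}}$.

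The experiment draws the number of key-value pairs at random, so some training targets are close to the query. We treat the distribution of the target's distance as the object of study. Our main contributions are:

- We find the escape time, up to constants, for every regular distribution. The distribution in the experiment gives $\Theta(R)$.
- We find the minimum over all fixed distributions, with its sharp constant, and the order of the minimum over all schedules.
- We find the exact exponent achievable with $k$ additional distances. A single one already reduces $e^{R}$ to $e^{(2R)^{1/4}}$, to leading order in the exponent.
- We show that with Gaussian keys, a strong initial gate is compatible with both fast learning and length generalization.

| Training distances | Escape time |
|---|---|
| $D$ only (Tong et al., reduced dynamics) | $\Theta(e^R/R)$ |
| $D$ and the best $k$ others | $\exp\Theta(R^{1/(3k+1)})$ |
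| Uniform, or "best-first" | $\Theta(R)$ |
| Best fixed distribution | $\Theta(\log^2R)$ |
| Best schedule | $\Theta(\log R/\log\log R)$ |

**Related work.** That short dependencies help recurrent networks learn long ones is an old observation (Hochreiter and Schmidhuber, 1997). Fan et al. (2026) and Boesch and Wee (2026) demonstrate it experimentally for modern gated models. Analyses of gate training typically fix the lag (Ohno et al., 2023; Tong et al., 2026). We know of no earlier escape rates for random lags, or lower bounds over all training distributions. Appendix A gives more context.

## 2 Theory: Retrieval at random distances

We keep the task and model of Tong et al. and let the target's position vary. All proofs are in Appendix B.

### 2.1 Task

There are $P\ge2$ orthonormal keys $\mathbf x_i$ with fixed labels $y_i=\pm1$. Each context token shows a key and its label, flipped independently with probability $\epsilon\in(0,1/2]$. The query key is uniform. It occurs once in the context, at an independent distance $\Delta\sim\mu$ from the query, where $\mu$ is a finitely supported distribution on the positive integers. Other keys may repeat. The model must output the label shown at distance $\Delta$.

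### 2.2 Model

Let $\tilde{\mathbf x}_j$ stack the key and shown label at distance $j$, and let $\tilde{\mathbf x}_q=(\mathbf x_q,0)$. The output is
$$f=\mathbf w^\top\Big(\tilde{\mathbf x}_q+\sum_{j\ge1}e^{-j/\tau}(\tilde{\mathbf x}_q^\top\tilde{\mathbf x}_j)\tilde{\mathbf x}_j\Big),\qquad \tau=e^{-\lambda}.$$
We train $\mathbf w=(\mathbf w_x,v)$ and $\lambda$ by gradient flow on the expected logistic loss, from $\mathbf w=0$ and $\tau=\tau_0\ge1$.

By symmetry, $u=y_i\,\mathbf w_x\cdot\mathbf x_i$ is the same for all keys. With $\alpha=e^{-\Delta/\tau}$, the signed margin is $\alpha v\pm(1+\alpha)u$, with the minus sign for a flipped label. The first term is the *retrieval margin* and the second is the *memorization margin*.

Fix a margin $\theta>0$ and an integer distance $D$, and let $R=D/\tau_0$. The *escape time* is
$$T=\inf\{t:\ v\,e^{-D/\tau}\ge\theta\}.$$
Equivalently, $T$ is the time at which the *horizon* $h=\tau\log(v/\theta)$ reaches $D$.

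Put $\kappa=\log\frac{1-\epsilon}{\epsilon}$. The choice $\theta=\kappa$ is the formal definition of Tong et al. Any $\theta>2\kappa$ guarantees perfect accuracy at time $T$ at all distances up to $D$. All asymptotics are as $R\to\infty$ with $\epsilon,\theta$ fixed. They are uniform in $\tau_0$, and in $P$ unless stated otherwise.

### 2.3 Regular distributions

Examples well inside the horizon are already fit, and examples well outside it are invisible. The gate is therefore driven by the examples near $h$.

**Proposition 1** (Informal: Scales add in series). *If $\mu$ changes by at most a constant factor between comparable distances, then*
$$T=\Theta\Big(\sum_{\tau_0\le j\le D}\frac1{j^2\mu(j)}\Big).$$

In words, each doubling of the horizon costs the reciprocal of the probability of that scale. A power law $\mu(j)\propto j^{\beta-1}$ on $[1,D]$ with $\beta>0$ gives $T=\Theta(R^\beta)$.

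The "best-first" experiment of Tong et al. draws $n$ uniformly from $\{1,\dots,N\}$ and queries the first fraction $q$ of the $n$ pairs. For $q\le1/2$ and $D=\lfloor(1-q)N\rfloor$, the induced distribution gives
$$T=\Theta(Ne^{\lambda_0}).$$
Their simple model thus has the linear dependence on $e^{\text{offset}}$ that they report.

### 2.4 The fastest distribution

Proposition 1 suggests giving every scale equal probability. Let $\mu_H(j)\propto1/j$ on $\tau_0\le j\le D$. Let $H=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$ be the loss of perfect memorization, and let $T^*=\inf_\mu T(\mu)$, with no regularity assumed.

**Proposition 2** (Harmonic distances are optimal). *For every $P$,*
$$(1-o(1))\frac{\log^2R}{\log2}\le T^*\le T(\mu_H)\le(1+o(1))\frac{\log^2R}{H}.$$
*If $P=o(\log^2R)$, both $T^*$ and $T(\mu_H)$ are asymptotic to the right-hand end. If $P/\log^2R\to\infty$, both are asymptotic to the left-hand end.*

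This also measures the cost of the shortcut. Freezing $u$ at zero gives the equations for $\epsilon=1/2$, where $H=\log 2$. So for a small dictionary, the ability to memorize slows optimal training by exactly the factor $(\log2)/H$, about $2.13$ at $\epsilon=0.1$.

**Proposition 3** (Schedules). *If $\mu$ may depend on time, the optimal escape time is $\Theta(\log R/\log\log R)$. It is attained by training at the current horizon.*

### 2.5 A few helper distances

Let $T_k$ be the infimum of $T$ over distributions supported on $D$ and at most $k$ other distances, with arbitrary weights. We use the convention $0^0=1$.

**Proposition 4** (Escape with $k$ helpers). *Fix $k\ge0$, and put*
$$\Lambda_k=\big((2k)^kR\big)^{1/(3k+1)},\qquad \gamma_k=(k^k/k!)^{1/(6k+2)}<1.19.$$
*Then*
$$(1-o(1))\Lambda_k\le\log T_k\le(\gamma_k+o(1))\Lambda_k.$$
*In particular, $\log T_0\sim R$ and $\log T_1\sim(2R)^{1/4}$. The upper bound uses helpers on a vanishing fraction of the examples.*

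To see where the exponent comes from, allow time $e^\Lambda$. A distance $\Delta$ becomes learnable once $\Delta\lesssim\Lambda\tau$. Training on it gives $d\tau\approx\Delta\,v\,dv$, and the logistic loss lets $v$ grow to about $\Lambda$. Each helper therefore multiplies $\tau$ by about $\Lambda^3$, and the target supplies one last factor of $\Lambda$.

**Interim summary.** With the same model, initialization and optimizer, the plateau ranges from exponential to polylogarithmic in $R$. No fixed number of training distances makes it polynomial.

### 2.6 Long context generalization

Orthonormal keys hide the noise from distractors. We therefore turn to the long-context setting of Tong et al., where keys are drawn afresh from $\mathcal N(0,\mathbf I/d)$ and labels are independent and uniform. They freeze the gate in that analysis, whereas we train it.

**Proposition 5** (Fast learning with length generalization). *Let $D\le d/\log^9d$, and train with $\mu_H$ on contexts of any length $\ell\ge D$. Then $T\le(1+o(1))\log^2R/\log2$. At time $T$, the error is at most $\exp(-c\log^7d)$ for every test context length and every target distance $\Delta\le D$.*

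This range of $D$ is optimal up to logarithmic factors. For any gate, vanishing error with $\mathbf w_x=0$ requires $D=o(d)$.

## 3 Discussion

A learned gate can travel far from its initialization quickly, provided the data offers targets at every scale along the way. In this model, the exponential plateau reflects missing scales in the data. The results suggest a simple test: repeat the best-first experiment with $n$ drawn log-uniformly, and check whether the dependence on the offset drops from exponential to polynomial.

We have run no experiments. Our statements concern population gradient flow for one head with an input-independent gate, so they do not establish the linear law for a deep Mamba trained with AdamW. Propositions 1–4 use orthonormal keys, and Proposition 5 has no memorization shortcut. For $k\ge2$, Proposition 4 determines the exponent exactly, but the constant only within a factor of $1.19$.

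## References

- E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS 2023.
- J. Boesch, A. Wee. Anatomy of associative recall in fixed-state recurrences. arXiv:2609.16183, 2026.
- M. Dietzfelbinger, J. Rowe, I. Wegener, P. Woelfel. Tight bounds for blind search on the integers. STACS 2008.
- Z. Fan, A.-D. Manolache, J. van Gemert. The RNN homunculus: Learning to gate long-term memory. arXiv:2610.14279, 2026.
- S. Hochreiter, J. Schmidhuber. Long short-term memory. Neural Computation, 1997.
- J. Kleinberg. The small-world phenomenon: An algorithmic perspective. STOC 2000.
- Z. Li, J. Han, W. E, Q. Li. On the curse of memory in recurrent neural networks. ICLR 2021.
- T. Musat, T. Pimentel, N. Zucchet, T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.
- A. Nguyen, G. Reddy. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. arXiv:2412.00104, 2024.
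- K. Ohno, S. Kanai, Y. Ida. Fast saturating gate for learning long time scales with recurrent neural networks. AAAI 2023.
- C. Tallec, Y. Ollivier. Can recurrent neural networks warp time? ICLR 2018.
- W. L. Tong et al. On the importance of gating: Memorization vs. in-context learning in state space models. arXiv:2609.16540, 2026.
- A. Trockman et al. Mimetic initialization helps state space models learn to recall. arXiv:2410.11135, 2024.

## Appendix A Related Work

**Learning long time scales.** Li et al. (2021) prove that plateaus in linear recurrent networks can grow exponentially with the target's memory. Existing remedies change the initialization (Tallec and Ollivier, 2018; Trockman et al., 2024) or the gate function (Ohno et al., 2023). We change only the data.

**Easy examples and curricula.** Fan et al. (2026) mix short dependencies into training and find that gated networks then learn long ones. Boesch and Wee (2026) find that a distance curriculum unlocks recall. At their longest length, a ramp driven by measured accuracy succeeds where a timed ramp fails. That ramp resembles the schedule in Proposition 3, although they attribute the obstacle to interference rather than decay. Neither paper proves rates. Abbe et al. (2023) prove an advantage for curricula on parities.

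**Competition with memorization.** Nguyen and Reddy (2024) and Musat et al. (2026) show in Transformer models that memorization reduces the gradient available to in-context learning. The factor $H$ in Proposition 2 is an instance of this effect.

**Harmonic distributions.** Equal mass per scale also gives squared-logarithmic times in small-world routing (Kleinberg, 2000) and in blind search, where it is optimal in order (Dietzfelbinger et al., 2008). Our lower bound comes instead from the standard energy identity for gradient flow.

## Appendix B Detailed Theory

Constants $c,C>0$ depend only on $\epsilon$, $\theta$, and the parameters $K,k$ where these appear. We write $\asymp$ for equality up to such constants, and $M=\log R$.

### B.1 The gradient flow

Let $s=\log\tau=-\lambda$ and $\mathcal L(z)=\log(1+e^{-z})$, and let $\sigma$ be the sigmoid. For an example at distance $\Delta$, put
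$$b=\Delta/\tau,\qquad \alpha=e^{-b},\qquad r=\alpha v,\qquad m=(1+\alpha)u,$$
$$p_+=(1-\epsilon)\sigma(-r-m),\qquad p_-=\epsilon\sigma(m-r),\qquad\phi=p_++p_-.$$
The loss is $L=\mathbb E\,G(b)$, where
$$G(b)=(1-\epsilon)\mathcal L(r+m)+\epsilon\mathcal L(r-m),\qquad G'(b)=\alpha[(v+u)p_++(v-u)p_-].$$
Gradient flow reads
$$\dot u=\tfrac1P\mathbb E[(1+\alpha)(p_+-p_-)],\qquad \dot v=V:=\mathbb E[\alpha\phi],\qquad \dot s=S:=\mathbb E[bG'(b)].\tag{1}$$
For a point mass $\mu$, these are the unreduced equations of Tong et al.

For fixed $\mu$ we have $-\dot L=P\dot u^2+\dot v^2+\dot s^2$ and $L(0)=\log2$. Cauchy–Schwarz gives
$$|v(t)|\le\sqrt{t\log2},\qquad|s(t)-s(0)|\le\sqrt{t\log2}.\tag{2}$$

**Lemma 6** (Basic bounds). *For any $\mu$, possibly time-dependent, $v$ increases and $0\le u\le\kappa$. Moreover,*
$$\phi\asymp e^{-r},\qquad(v-\kappa)\alpha\phi\le G'(b)\le(v+\kappa)\alpha\phi.\tag{3}$$
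*We have $\dot s\ge0$ when $v\ge\kappa$, and always $ds/dv\ge-C\max_{\operatorname{supp}\mu}b\alpha$. Hence there is an integer constant $b_0\ge2$ with $b_0\tau\ge\tau_0$ at all times.*

*Proof.* Clearly $V>0$, so $r\ge0$. At $u=0$, $p_+-p_-=(1-2\epsilon)\sigma(-r)\ge0$. At $u=\kappa$,
$$\frac{p_+}{p_-}=e^{\kappa}\frac{1+e^{r-m}}{1+e^{r+m}}\le e^{\kappa-m}\le1.$$
So $[0,\kappa]$ is invariant. This gives (3), and hence $\dot s\ge0$ for $v\ge\kappa$.

Now let $v\le\kappa$. As a function of $(r,m)$, the difference $p_+-p_-$ is Lipschitz. At $(0,u)$ it equals $1-\epsilon-\sigma(u)\ge0$. Thus $p_+-p_-\ge-C\alpha$. Since $\phi\ge c$ here,
$$G'(b)=\alpha[v\phi+u(p_+-p_-)]\ge-C\alpha^2\phi.$$
This gives the bound on $ds/dv$. Integrating over $v\le\kappa$ with $b\alpha\le1$ gives the last claim. ∎

### B.2 Regular distributions: extended version

Call $\mu$ *$K$-regular* if

- **(R1)** $\mu(i)\le K\max(i/j,j/i)^K\mu(j)$ for all integers $i\ge\tau_0$ and $\tau_0\le j\le D$;
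- **(R2)** $\Pr(\Delta<\tau_0)\le K\tau_0\,\mu(\lceil\tau_0\rceil)$.

For $x\in[\tau_0,D]$, let $\rho(x)=x\mu(\lceil x\rceil)$. By (R1), $\rho(x)\le C\max(x/x',x'/x)^{K+1}\rho(x')$. Write $W=\mathbb E[\alpha]$ and $B=\log(v/\theta)$, so that $h=\tau B$ and $r=\theta e^{B-b}$.

**Lemma 7** (Speed of the horizon). *Let $\mu$ be $K$-regular. Suppose $u\in[0,\kappa]$, $v\ge0$ and $\tau_0\le b_0\tau\le D/2$.*

*(i) We have $W\ge c\rho(2b_0\tau)$, $\ dW/ds=\mathbb E[b\alpha]\le CW$, and $V\ge cWe^{-v}$. If also $\tau\le C\tau_0$, then $W\asymp\rho(\tau_0)$.*

*(ii) If $v\ge\bar v:=\max(1,2\kappa,\theta e^{2b_0})$ and $h\le D$, then*
$$c\rho(h)\le S\le S+\frac V{vB}\le C\Big(\rho(h)+\frac{We^{-v}}v\Big).$$

*Proof.* Let $2b_0\tau\le x\le D$. For an integer $j\ge b_0$, the bin $j\le b<j+1$ contains at most $C\tau$ distances, all at least $\tau_0$. By (R1),
$$\Pr(j\le b<j+1)\le C(1+|j-x/\tau|)^K\rho(x)\,\tau/x.\tag{4}$$
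The interval $[x-b_0\tau,x]$ lies in $[\max(\tau_0,x/2),x]$ and has length at least $1$. It therefore contains at least $b_0\tau/2$ integers, so
$$\Pr(x-b_0\tau\le\Delta\le x)\ge c\rho(x)\,\tau/x.\tag{5}$$

(i) Take $x=2b_0\tau$. Then (5) gives $W\ge c\rho(x)$, and (4) gives $\mathbb E[b\alpha;\,b\ge b_0]\le C\rho(x)$. The rest of $\mathbb E[b\alpha]$ is at most $b_0W$. The bound on $V$ follows from (3) and $r\le v$. If $\tau\le C\tau_0$, then $\Pr(b<b_0)\le C\rho(\tau_0)$ by (R1) and (R2), which gives the last claim.

(ii) Take $x=h$, so $\tau/x=1/B$. The examples in (5) have $b\ge B/2$ and $\theta\le r\le\theta e^{b_0}$. By (3), each has $bG'(b)\ge cB$, and all other examples contribute nonnegatively. Hence $S\ge c\rho(h)$.

For the upper bound, (3) gives
$$S+\frac V{vB}\le C\,\mathbb E[(br+\alpha/v)e^{-r}].$$
We split the expectation into three ranges.

- **Range $b\ge b_0$.** Here $\alpha/v\le br$ and $re^{-r}\le Ce^{-|b-B|}$. By (4), the contribution is at most
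$$\frac{C\rho(h)}B\sum_j(j+1)(1+|j-B|)^Ke^{-|j-B|}\le C\rho(h).$$
- **Range $v^{-2}\le b<b_0$.** The integrand is at most $Cve^{-cv}$. There are at most $h$ such distances, and each satisfies $h/\Delta\le Bv^2$. If one lies below $\tau_0$, then also $h/\tau_0\le Bv^2$. By (R1) and (R2), their total mass is at most $Cv^C\rho(h)$. The contribution is at most $C\rho(h)$.
- **Range $b<v^{-2}$.** Here $br\le\alpha/v$ and $r\ge v-1$. The contribution is at most $CWe^{-v}/v$. ∎

**Proposition 1** (Scales add in series). *If $\mu$ is $K$-regular and $R$ exceeds a constant, then $T\asymp\sum_{\tau_0\le j\le D}1/(j^2\mu(j))$.*

*Proof.* Let $y=\log h$, so that $\dot y=S+V/(vB)$. Let $Z=We^{-v}/\rho(h)$. For $v\ge\bar v$ and $t\le T$, Lemma 7 gives
$$c\rho(h)\le\dot y\le C\rho(h)(1+Z/v),\qquad\dot v\ge cZ\rho(h).\tag{6}$$
Between two such times, let $y$ and $v$ increase by $\delta y$ and $\delta v$. Then $s$ increases by at most $\delta y$. By Lemma 7(i) and regularity, $Z$ is multiplied by at most $C\exp(C_1\delta y-\delta v)$ for some constant $C_1$.

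By (6), we can choose constants $Z_0$ and $v_*\ge\bar v$ so that $\dot y\le\dot v/C_1$ whenever $Z\ge Z_0$ and $v\ge v_*$. From here on, constants may depend on $v_*$.

Let $t_1$ be the time at which $v=v_*$. Before $t_1$, and as long as $2b_0\tau\le D$, we have $\dot v\asymp W$ and $|\dot s|\le C\,\mathbb E[b\alpha]\le C\dot v$. Hence $\tau\asymp\tau_0$, and for large $R$ the condition $2b_0\tau\le D$ never fails. Therefore
$$t_1\asymp1/\rho(\tau_0),\qquad 2\tau_0\le h(t_1)\le C\tau_0<D,\qquad Z(t_1)\le C.$$

After $t_1$, any excursion of $Z$ above $Z_0$ multiplies it by at most $C$. Its jumps, caused by the ceiling in $\rho$, are by bounded factors. So $Z\le C$ on $[t_1,T]$, and (6) becomes $\dot y\asymp\rho(h)$. Thus
$$T\asymp\frac1{\rho(\tau_0)}+\int_{h(t_1)}^D\frac{dx}{x\rho(x)}\asymp\int_{\tau_0}^D\frac{dx}{x^2\mu(\lceil x\rceil)}.$$
By (R1), the last integral is comparable to the stated sum. ∎

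**The best-first distribution.** Draw $n$ uniformly from $\{1,\dots,N\}$, and draw the target uniformly from the first $\lceil qn\rceil$ of the $n$ positions, with $q\le1/2$. Then $N\mu(j)$ is the sum of $1/\lceil qn\rceil$ over those $n\le N$ with $j\le n<j/(1-q)$.

The latter interval contains $\lceil qj/(1-q)\rceil$ integers, and on it $\lceil qj\rceil\le\lceil qn\rceil\le\lceil qj/(1-q)\rceil$. Hence $\mu(j)\le2/N$ for all $j$, and $\mu(j)\ge1/N$ for $j\le(1-q)N$. So $\mu$ is $2$-regular for $D=\lfloor(1-q)N\rfloor$, and $T\asymp N/\tau_0$.

### B.3 The fastest distribution: extended version

The next lemma allows small errors in the drift, which we will need for Gaussian keys.

**Lemma 8** (Crossing the scales). *Let $\mu=\mu_H$, and consider a trajectory starting from $v=0$, $\tau=\tau_0$. Suppose that while $t\le2M^2/H$ and $\tau\le D$, it satisfies (2), $u\in[0,\kappa]$, $b_0\tau\ge\tau_0$, and*
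$$\dot v=V+o(M^{-2}),\qquad\dot s=S+o(M^{-2}).$$
*Then $T\le(1+o(1))M^2/H$ and $\tau(T)\le D$. If $u=o(1)$ throughout, $H$ may be replaced by $\log2$ in the conclusion.*

*Proof.* The distribution $\mu_H$ is $1$-regular. Its normalizing constant is $M_1=M+O(1)$, and $\rho\asymp1/M$.

By Lemma 7(i), $\dot v\ge cM^{-3/2}$ while $v\le\frac12\log M$ and $2b_0\tau\le D$. More precisely, $\dot v\ge ce^{-v}/M$ in this range, so $v$ reaches $\frac12\log M$ in time $O(M^{3/2})$. During that time, (2) gives $\tau\le\tau_0e^{O(M^{3/4})}$, so the condition on $\tau$ persists.

Since $V\ge0$, we have $v\ge\frac13\log M$ from then on. Until time $T$, it follows that $2b_0\tau\le h\le D$. Lemma 7(ii) then gives $\dot s\ge c/M$. So the time spent with $\tau\notin[M\tau_0,D/M]$ in this phase is $O(M\log M)$.

Now let $\tau\in[M\tau_0,D/M]$. Then
$$S=\frac1{M_1}\sum_{\tau_0\le j\le D}\frac1\tau G'(j/\tau).$$
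We can write
$$G'(b)=(1-\epsilon)g_+(\alpha(v+u))+\epsilon g_-(\alpha(v-u)),\qquad g_\pm(x)=x\sigma(-x\mp u).$$
On $x\ge0$, the functions $g_\pm$ are log-concave and bounded by $C$. So $G'$ is bounded and has total variation at most $C$. Comparing the Riemann sum with its integral gives
$$M_1S=G(D/\tau)-G(\tau_0/\tau)+O(1/\tau).$$
Here $1/\tau\le1/M$. At $b=\tau_0/\tau\le1/M$ we have $r\to\infty$, so $G=o(1)$. At $b=D/\tau\ge M$, (2) gives $\alpha v=o(1)$, so
$$G=(1-\epsilon)\mathcal L(u)+\epsilon\mathcal L(-u)+o(1).$$
This is at least $H-o(1)$, and equals $\log2+o(1)$ if $u=o(1)$.

Thus $\dot s\ge(H-o(1))/M$ on an interval of $s$ of length at most $M$. Adding the times gives the claim, and the total is below $2M^2/H$. ∎

*Proof of Proposition 2.* The upper bound is Lemma 8 with zero error. If $P/M^2\to\infty$, then $u\le2t/P=o(1)$, which gives the constant $\log2$.

For the lower bounds, take any $\mu$. We may assume $T\le2M^2/H$, so $v(T)\le CM$ by (2). Since $\tau\log(v/\theta)=D$ at time $T$,
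$$s(T)-s(0)\ge M-\log\log(CM)=(1-o(1))M.\tag{7}$$
Together with (2), this gives $T\ge(1-o(1))M^2/\log2$.

For the sharp constant we claim that, for every $\mu$,
$$L(t)\le H+\kappa^2(P+1)/t.\tag{8}$$
This is trivial if $\kappa=0$. Otherwise, compare $(u,v)$ with the point $(\kappa,\max(v,\kappa))$ at the same $s$. There $r+m\ge\kappa$ and $r-m\ge-\kappa$ for every example. So the loss at that point is at most $(1-\epsilon)\mathcal L(\kappa)+\epsilon\mathcal L(-\kappa)=H$.

The loss is convex in $(u,v)$, so
$$L-H\le\kappa(|\partial_uL|+|\partial_vL|)\le\kappa\sqrt{(P+1)(-\dot L)}.$$
While $L>H$, the quantity $1/(L-H)$ therefore grows at rate at least $1/(\kappa^2(P+1))$. This proves (8).

If $P=o(M^2)$, let $t_0=M\sqrt P$. Then $t_0=o(M^2)$ and $L(t_0)\le H+o(1)$. Applying the energy identity before and after $t_0$ gives
$$s(T)-s(0)\le\sqrt{t_0\log2}+\sqrt{T(H+o(1))}.$$
By (7), $T\ge(1-o(1))M^2/H$. ∎

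*Proof of Proposition 3.* By (3), every example satisfies $bG'(b)\le C(v+\kappa)b\alpha e^{-\alpha v}$. For $b\le2\log(e+v)$, use $(v+\kappa)\alpha e^{-\alpha v}\le C$. For larger $b$, use $(v+\kappa)be^{-b}\le C$. Hence $\dot s\le C\log(e+v)$.

Since $v\le t$, escape requires
$$M-\log\log(T/\theta)\le CT\log(e+T).$$
So $T\ge cM/\log M$ for every schedule.

For the upper bound, first train at distance $\lceil\tau_0\rceil$ until $v=\max(\bar v,\theta e^{4b_0})$. In this phase $b\le2b_0$, so $\dot v\ge c$. The phase takes constant time and ends with $\tau\asymp\tau_0$.

Afterwards, use the distribution on two consecutive integers with mean $h-1$. It is Lipschitz in $h$, so the flow is well defined. Its distances lie in $[h-2,h]$, so they have $\theta\le r\le\theta e^{2b_0}$ and $b\ge B/2$. By (3),
$$\dot v\ge c/v,\qquad\dot s\ge c\log(v/\theta).$$
Hence $v\ge c\sqrt t$, and $s(t)-s(0)\ge ct\log t$ for large $t$. Escape occurs before $\tau$ reaches $D$, so $T\le CM/\log M$. ∎

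### B.4 A few helper distances: extended version

For a distance $\Delta_i$ of weight $w_i$, let $\psi_i=w_i\alpha_i\phi_i$. By (1) and (3),
$$\dot v=\sum_i\psi_i,\qquad(v-\kappa)\sum_i\Delta_i\psi_i\le\dot\tau\le(v+\kappa)\sum_i\Delta_i\psi_i.\tag{9}$$

*Proof of Proposition 4, lower bound.* Fix $\delta\in(0,1)$ and any admissible $\mu$. Put $\Lambda=(1-\delta)\Lambda_k$ and $\bar b=\Lambda+\sqrt\Lambda$. For large $R$ we have $D/\bar b>\tau_0$. Let $t_*$ be the smaller of $e^\Lambda$ and the first time $\tau=D/\bar b$. We work on $[0,t_*]$, where $s$ ranges over an interval of length at most $M+C=O(\log\Lambda)$.

*The readout stays small.* Suppose $v\ge\Lambda\exp(\Lambda^{-1/2})$. Distances with $b\le\Lambda^{-1/2}$ then have $r\ge\Lambda$, so they contribute at most $Ce^{-\Lambda}$ to $\dot v$. By (3), the remaining distances contribute at most $\dot s\sqrt\Lambda/(v-\kappa)\le\dot s$. Integrating gives $v\le(1+o(1))\Lambda$.

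*Far distances are negligible.* A distance with $b\ge\bar b$ contributes at most
$$(v+\kappa)\tau be^{-b}\le C\Lambda De^{-\bar b}$$
to the upper bound in (9). Over time $e^\Lambda$ this totals at most $C\Lambda Re^{-\sqrt\Lambda}\tau_0=o(\tau_0)$, because $R$ is polynomial in $\Lambda$. The distance $D$ has $b\ge\bar b$ throughout.

*Each helper has a bounded effect.* Call a helper *active* from the first time its $b$ is at most $\bar b$. List the helpers that become active as $\Delta_1,\Delta_2,\dots$, in order of activation. Let $E_i=\int_0^{t_*}(v+\kappa)\psi_i\,dt$. Then
$$\sum_iE_i\le\tfrac12(v(t_*)+\kappa)^2\le(1+o(1))\Lambda^2/2.$$
Let $A_i=(1+o(1))\tau_0+\sum_{j\le i}\Delta_jE_j$, where the $o(1)$ term collects all the far contributions.

By (9), $\tau\le A_{i-1}$ when helper $i$ activates. Hence $\Delta_i\le\bar bA_{i-1}$, and so $A_i\le(1+\bar bE_i)A_{i-1}$. There are at most $k$ helpers, so the AM–GM inequality gives
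$$\tau\le(1+o(1))\tau_0\prod_i(1+\bar bE_i)\le(1+o(1))\,\tau_0\frac{\Lambda^{3k}}{(2k)^k}.$$
Therefore
$$\bar b\tau\le(1+o(1))(1-\delta)^{3k+1}D<D.$$
So $t_*=e^\Lambda$. Up to that time, $ve^{-D/\tau}\le2\Lambda e^{-\bar b}<\theta$. Thus $T\ge e^\Lambda$, uniformly in $\mu$. Let $\delta\to0$. ∎

*Proof of Proposition 4, upper bound.* Fix $\delta\in(0,1)$. Let $\Lambda=(1-\delta)^{-k/(3k+1)}\gamma_k\Lambda_k$. Put $a_0=0$ and $a_i=\Lambda\sqrt{i/k}$ for $1\le i\le k$. Define
$$\Delta_i=\Big\lceil\tau_0\Lambda\prod_{j=1}^{i-1}\frac{(1-\delta)a_j\Lambda^2}{2k}\Big\rceil,\qquad1\le i\le k+1.$$
The choice of $\Lambda$ makes $\Delta_{k+1}=D$. Give $\Delta_i$ weight $w_i=\Lambda^{i-k-1}$ for $i\le k$, and give $D$ the remaining weight. Then $w_j\le2w_i/\Lambda$ for $j<i$.

We use $v$ as a clock, and claim that for $1\le i\le k+1$,
$$\frac{d\tau}{dv}\ge(1-o(1))(v-\kappa)\Delta_i\qquad\text{whenever }v\ge\max(a_{i-1},\kappa).\tag{10}$$
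For $i=1$ this follows from (9), since $\Delta_1$ is the smallest distance.

Suppose (10) holds for some $i\le k$. Integrating up to $a_i$, and using $a_i^2-a_{i-1}^2=\Lambda^2/k$, gives
$$\tau\ge(1-o(1))\Delta_i\Lambda^2/(2k)\qquad\text{for all }v\ge a_i.$$
In that range $b_i=o(1)$, so $r_i\ge(1-o(1))a_i$. Also $b_{i+1}\le(1-\delta+o(1))a_i\le r_i$.

Now take $j\le i$, so that $r_j\ge r_i\ge r_{i+1}$. There are two cases.

- If $r_{i+1}\ge1$, then $\alpha_je^{-r_j}\le\alpha_{i+1}e^{-r_{i+1}}$, because $re^{-r}$ decreases for $r\ge1$.
- If $r_{i+1}<1$, then $\alpha_je^{-r_j}\le e^{-r_i}\le e^{-b_{i+1}}\le e\,\alpha_{i+1}e^{-r_{i+1}}$.

In both cases, (3) gives $\psi_j\le C\psi_{i+1}/\Lambda$. So the distances of size at least $\Delta_{i+1}$ supply a fraction $1-o(1)$ of $\dot v$. By (9), this proves (10) for $i+1$.

Integrating (10) with $i=k+1$ over $\Lambda\le v\le\Lambda+1$ gives $\tau\ge D$. Then $ve^{-D/\tau}\ge\Lambda/e\ge\theta$, so escape occurs by the time $v=\Lambda+1$. It remains to bound this time.

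Whenever $\tau\le\tau_0$, every distance has $b\ge\Lambda$, and Lemma 6 gives $ds/dv\ge-C\Lambda e^{-\Lambda}$. Thus $\tau\ge(1-o(1))\tau_0$ at all times, and $b_1\le(1+o(1))\Lambda$. For $v\le\kappa+2$, this yields $\dot v\ge\psi_1\ge e^{-(1+o(1))\Lambda}$.

For $v\ge\kappa+2$, integrating (9) gives $\tau\ge2\Delta_1$, so $\dot v\ge cw_1e^{-v}$. Altogether $T\le e^{(1+o(1))\Lambda}$. Let $\delta\to0$.

Finally, $k^k/k!\le e^k$ gives $\gamma_k<e^{1/6}<1.19$. ∎

### B.5 Long context generalization: extended version

*Proof of Proposition 5.* As Tong et al. observe, the loss is invariant under orthogonal transformations of $\mathbf w_x$. Its gradient in $\mathbf w_x$ therefore vanishes at zero, and $\mathbf w_x\equiv0$.

Let $Q=\|\mathbf x_q\|^2$, and let $\xi$ be an independent standard Gaussian. Given $\Delta$, the signed margin has the law of $vg$, where
$$g=\alpha Q+\sqrt Q\,\nu\,\xi,\qquad\nu^2=\frac1d\sum_{j\le\ell,\ j\ne\Delta}e^{-2j/\tau}\le\frac{\tau}{2d}.$$
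Hence
$$\dot v=\mathbb E[g\,\sigma(-vg)],\qquad\dot s=v\,\mathbb E[\partial_sg\;\sigma(-vg)].$$
Replacing $g$ by $\alpha$ and $\partial_sg$ by $b\alpha$ gives exactly $V$ and $S$ from (1), with $\epsilon=1/2$ and $u=0$.

By Cauchy–Schwarz,
$$|\partial_s\nu|^2\le\frac1d\sum_{j\ge1}(j/\tau)^2e^{-2j/\tau}\le\frac{C\tau}d.$$
Also $\mathbb E|Q-1|\le\sqrt{2/d}$. So for $\tau\le D$,
$$\mathbb E|g-\alpha|+\mathbb E|\partial_sg-b\alpha|\le C\sqrt{D/d}.$$
Since $\sigma$ is Lipschitz, the errors in $\dot v$ and $\dot s$ are at most $C(1+|v|)^2\sqrt{D/d}$.

The energy bound (2) holds for this flow as well, so $|v|\le CM$ for $t\le2M^2/\log2$. Using $D\le d/\log^9d$ and $M\le\log d$, the errors are $O(M^{-5/2})$.

At $v=0$ we have $\dot v=\frac12\mathbb E[\alpha]>0$, so $v\ge0$ and $S\ge0$. Therefore $\tau\ge(1-o(1))\tau_0$ on this time interval. Lemma 8 now applies with $H=\log2$. It gives the bound on $T$, and $\tau(T)\le D$.

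At time $T$, every $\Delta\le D$ has $\alpha\ge\theta/v\ge c/M$. Also $\nu\le\sqrt{D/d}$, whatever the test length. With $\Phi$ the Gaussian distribution function, the error is
$$\mathbb E\,\Phi\big(-\alpha\sqrt Q/\nu\big)\le\Pr(Q<\tfrac12)+\exp\Big(-\frac{c\,d}{DM^2}\Big)\le\exp(-c\log^7d).\qquad∎$$

For the remark after Proposition 5, take $\Delta=D$. The $D-1$ nearer tokens each have weight at least $\alpha$, so $\alpha^2/\nu^2\le d/(D-1)$ for every $\tau$. The error can therefore vanish only if $D=o(d)$.
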